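# Invisible links in single-index models with a density-transformed response

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhu, Qian and Lin estimate the direction of a single-index model by regressing a kernel estimate of the response density on the predictors. Under the linearity condition the population slope is a multiple of the direction. We ask for which links this multiple is zero at every bandwidth, and call such links invisible. Suppose that the predictors and an independent additive error are normal. Then even links, and odd links plus a constant, are invisible by symmetry. We prove that no other polynomial, or real exponential polynomial, is invisible. Among smooth increasing links, however, symmetry is not necessary: every smooth function with positive slope at the origin agrees near the origin with a smooth, strictly increasing, invisible link. For a given error variance, almost any $d+1$ bandwidths detect all non-symmetric polynomials of degree at most $d$, whereas $d-2$ bandwidths never do when $d-1$ is a power of two. We also derive the consequences for variable selection by the adaptive lasso in fixed dimension.

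**Keywords** Adaptive lasso · Bandwidth · Characterization problem · Dimension reduction · Symmetry

## 1 Introduction

Let a response $Y$ depend on a $p$-dimensional predictor $X$ through the single-index model

$$Y=g(Z)+e,\qquad Z=\eta^TX, \tag{1}$$

where the link $g$ is unknown and the error $e$ is independent of $X$. We take $E(X)=0$, $\Sigma=\mathrm{Cov}(X)>0$ and $\eta^T\Sigma\eta=1$, and assume the linearity condition $E(X|Z)=\Sigma\eta Z$. The least squares slope of any transformed response on $X$ is then a multiple of $\eta$ (Li and Duan 1989). Zhu and Zhu (2009) transformed the response by its distribution function. Zhu et al. (2011) used its smoothed density instead. Their slope is

$$\beta_0(h)=\Sigma^{-1}E[XK_h(Y-\widetilde Y)]=c(h)\,\eta,\qquad c(h)=E[ZK_h(Y-\widetilde Y)], \tag{2}$$

where $K_h=K(\cdot/h)/h$ is a kernel with bandwidth $h$, and a tilde marks an independent copy.

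The vector $\beta_0(h)$ identifies the direction, and the important predictors, only if $c(h)\ne0$. Zhu et al. (2011) use this property tacitly. It can fail. In the normal linear model $Z+\widetilde Z$ is independent of $Y-\widetilde Y$, so that $c(h)=0$ for all $h$. A zero at one bandwidth may be avoided by taking another, but this failure cannot be tuned away. We therefore call a link *invisible* if $c(h)=0$ for every $h>0$, and ask which links are invisible.

The corresponding question for sliced inverse regression (Li 1991) is when $E(Z|Y)=0$. Cook and Weisberg (1991) pointed out that this happens under symmetric dependence. For a normal index, following work of Chen and Meka (2020), Damian et al. (2024) showed that a polynomial link has $E(Z|Y)=0$ exactly when it is even. Lee et al. (2024) showed that powers of the response suffice to detect the other polynomials. These results do not answer our question. Invisibility is much weaker than $E(Z|Y)=0$, because the transformation in (2) is dictated by the model and uses only the distances between responses.

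Two further lines of work are related. For the identity link, invisibility becomes a zero regression of a sum on a difference, a problem of the kind treated by Kagan et al. (1973). For a noiseless increasing link and a uniform index, the unsmoothed coefficient $E[Zf(Y)]$, with $f$ the density of $Y$, underlies the asymmetry measure of Patil et al. (2011); see also Eberl and Klar (2021). That is a single number, whereas invisibility imposes a continuum of equations. We know of no earlier study of these equations for nonlinear links.

Call $g$ *symmetric* if $g$ is even or $g-g(0)$ is odd. For a normal index and a normal error we will show the following.

(R1) (Rigidity). A polynomial, or a real exponential polynomial, is invisible if and only if it is symmetric.

(R2) (Flexibility). Every smooth function with positive slope at $0$ agrees near $0$ with a smooth, strictly increasing, invisible link.

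(R3) (Number of bandwidths). For a given error variance, the smallest number of bandwidths that detects every non-symmetric polynomial of degree at most $d$ is at most $d+1$. It is at least $d-1$ when $d-1$ is a power of two.

Sect. 2 gives a criterion for invisibility. We establish (R1) and (R2) in Sect. 3. In Sect. 4 we establish (R3) and return to variable selection. Sect. 5 examines the simulation models of Zhu et al. (2011). The proofs are collected in the Appendix.

## 2 Loss of the direction

In this section we remove the kernel and the error from the problem. Two conditions are in force throughout the paper.

1. $K$ is a symmetric continuous density with support $[-1,1]$, nonincreasing on $[0,1]$.
2. The characteristic function of $e$ does not vanish identically on any interval.

Condition 1 holds for the biweight kernel used by Zhu et al. (2011). Condition 2 allows normal errors, bounded errors and $e=0$. Write

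$$\psi_0(t)=E[\exp\{itg(Z)\}],\qquad \psi_1(t)=E[Z\exp\{itg(Z)\}].$$

**Theorem 1** *The following statements are equivalent.*

(a) *The link $g$ is invisible.*

(b) *$\mathrm{Re}\{\psi_1(t)\overline{\psi_0(t)}\}=0$ for all real $t$.*

(c) *$E\big[Z\ \big|\ |g(Z)-g(\widetilde Z)|\big]=0$ almost surely.*

Thus invisibility depends only on the link and the law of the index. It is preserved when $g$ is replaced by $ag+b$. If $Z$ is symmetric, changing the signs of $Z$ and $\widetilde Z$ in (c) shows that every symmetric link is invisible.

A skewed index does not remove the difficulty. Let $Z$ have a continuous positive density $f_Z$ on an open interval, and define $g$ there by

$$g'(z)=f_Z(z)\big/E[Z\,1\{Z>z\}].$$

Integration by parts gives $\psi_1(t)=it\psi_0(t)$, so this increasing link is invisible. Up to affine changes, it is the identity for a normal index, the logit for a uniform index and the logarithm for a gamma index.

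## 3 The invisible links

In this section we ask whether symmetry is necessary for invisibility. Sect. 3.1 gives a class of links for which it is. Sect. 3.2 explains why it need not be in general, and Sect. 3.3 states the resulting existence theorem.

### 3.1 Symmetry at infinity

Write $\|\cdot\|_k$ for the $L^k$ norm.

**Theorem 2** *Let $Z$ be symmetric. Let $g$ be locally bounded, with $E[g(Z)]=0$ and $\|g(Z)\|_k<\infty$ for all $k$. Assume that $\sup_k\|g(Z)\|_k/k^{1+\alpha}=\infty$ for some $\alpha>0$. If $g$ is invisible, then*

$$\liminf_{z\to\infty}\{|g(z)|-|g(-z)|\}\le0\le\limsup_{z\to\infty}\{|g(z)|-|g(-z)|\}.$$

For a normal index, the last assumption holds whenever $|g(z)|$ grows at least as fast as $|z|^3$ in one direction. Neither smoothness nor monotonicity is required. The conclusion concerns the difference of the two branches rather than their ratio, so even a constant discrepancy is detected. This precision yields a complete answer for the following class.

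**Corollary 1** (Rigidity) *Let $Z\sim N(0,1)$ and $g(z)=\sum_{j=1}^JP_j(z)\exp(\tau_jz)$, with real polynomials $P_j$ and real numbers $\tau_j$. Then $g$ is invisible if and only if it is symmetric.*

### 3.2 The rationale for asymmetric solutions

Let $Z\sim N(0,1)$, with density $\varphi$ and distribution function $\Phi$. Put $I=\varphi\circ\Phi^{-1}$, so that $I'=-\Phi^{-1}$. An increasing link can be written as $g=F^{-1}\circ\Phi$, where $F$ is the distribution function of $g(Z)$. Then $\psi_0$ and $\psi_1$ are the Fourier transforms of $F'$ and $-\{I(F)\}'$.

The identity link solves $F'=I(F)$. The trapezoidal discretization of this equation, with step $2\delta$, would still give the phase relation (b). Unlike the differential equation, it leaves $F$ free on a whole interval. Periodic freedom of this kind is a classical source of counterexamples in characterization problems; see Rossberg (1972).

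The obstacle is that $I'$ is unbounded, so the discrete solution overshoots in the tails. We therefore add a nonlocal term which thickens the tails and respects (b). Our equation is

$$F(y+2\delta)-F(y)=\delta\{I(F(y+2\delta))+I(F(y))\}-2\delta\varepsilon W(y+\delta), \tag{3}$$

where $W=w*F'$ and $w(y)=(1+y^2)^{-3/2}$. The main work is to show that (3) has strictly increasing solutions with prescribed behaviour near the origin.

### 3.3 The extension property

**Theorem 3** (Flexibility) *Let $Z\sim N(0,1)$. Let $g_0$ be $C^\infty$ near $0$, with $g_0'(0)>0$. Then there is an invisible link $g\in C^\infty(\mathbb R)$ such that $g'>0$ everywhere, $E[g(Z)^2]<\infty$, and $g=g_0$ on a neighbourhood of $0$.*

The choice $g_0(z)=\exp(z)$ gives an invisible link which is not symmetric. Such a link presents no difficulty to ordinary least squares, since $E[Zg(Z)]>0$. Nevertheless the slope (2) vanishes for every bandwidth, kernel and error law allowed in Sect. 2.

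Theorem 3 shows that, for increasing links, invisibility places no restriction on the germ at the centre of symmetry. The neighbourhood depends on $g_0$ and may be small. We do not claim that (3) produces all invisible increasing links.

## 4 The adaptive lasso estimation

### 4.1 The number of bandwidths

Say that bandwidths $h_1,\ldots,h_k$ *detect* a link if $c(h_j)\neq0$ for some $j$. Let $\mathcal P_d$ be the set of non-symmetric polynomials of degree at most $d$. By Corollary 1 each of them is detected by some bandwidth, which may depend on the link. The next theorem removes this dependence.

**Theorem 4** *Let $Z\sim N(0,1)$ and $e\sim N(0,\sigma^2)$ with $\sigma>0$, and let $d\ge3$.*

1. *Lebesgue almost every vector of $d+1$ bandwidths detects all links in $\mathcal P_d$. Almost every vector of $d+2$ bandwidths does so for all $\sigma>0$ simultaneously.*
2. *If $r\ge1$ is an integer with $2^r<d$, then no set of fewer than $2^r$ bandwidths detects all links in $\mathcal P_d$.*

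The number required therefore lies between $d/2$ and $d+1$, and between $d-1$ and $d+1$ when $d=2^r+1$. In particular, every single bandwidth misses some non-symmetric polynomial of degree at most three.

### 4.2 The selection properties

Let $(x_i,y_i)$, $1\le i\le n$, be independent observations, with $p$ fixed. Let $\widehat\beta_0(h)$ be the least squares slope of $n^{-1}\sum_jK_h(y_j-y_i)$ on $x_i$, both centred. As in Zhu et al. (2011), let $\widehat\beta_n(h)$ minimize the same residual sum of squares plus

$$\lambda_n\sum_{j=1}^p\widehat w_j|b_j|,\qquad \widehat w_j=|\widehat\beta_{0j}(h)|^{-\gamma},\quad\gamma>0.$$

Write $\mathcal A_n(h)$ for the support of $\widehat\beta_n(h)$ and $\mathcal A$ for that of $\eta$.

**Theorem 5** *Assume that $E\|X\|^4<\infty$, that $e$ has a bounded density, that $\lambda_n/\sqrt n\to0$ and that $\lambda_nn^{(\gamma-1)/2}\to\infty$.*

1. *(Empty selection). If $g$ is invisible, then $P\{\mathcal A_n(h_n)=\emptyset\}\to1$ for every deterministic sequence with $\inf_n nh_n>0$.*
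2. *(Oracle property). Suppose that fixed bandwidths $h_1,\ldots,h_k$ detect $g$, and let $\widehat h$ maximize $\|\widehat\beta_0(h)\|$ among them. Then $P\{\mathcal A_n(\widehat h)=\mathcal A\}\to1$. Moreover, $\widehat\beta_n(\widehat h)$ differs by $o_p(n^{-1/2})$ from the least squares fit at $\widehat h$ that uses only the predictors in $\mathcal A$, and its direction is root-$n$ consistent up to sign.*

Part 1 covers the whole range $h\to0$, $nh^2\to\infty$ of Zhu et al. (2011). Their selection theorem therefore needs a nonvanishing condition on $c$. For normal predictors and errors, Theorem 4 and part 2 replace this condition by a statement about the link: almost any list of $d+2$ bandwidths gives the oracle property for every link in $\mathcal P_d$. This conclusion is pointwise in the link.

## 5 Examples

In this section we explain why invisibility did not arise in the simulations of Zhu et al. (2011). In our normalization their four models are

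$$Y=\exp(2Z)\,e,\qquad Y=\exp(2Z+e),\qquad Y=\exp(2Z+1)+e,\qquad Y=(2Z+1)^3+e,$$

with $Z$ and $e$ normal. Formula (2) also applies to the first two, although their errors are not additive.

**Proposition 1** *Let $Z\sim N(0,1)$. Then $c(h)<0$ for all $h>0$ in each of the following cases.*

1. *$Y=\exp(aZ)\xi$, where $a>0$ and $\xi$ is independent of $X$ and has a density.*
2. *Model (1) holds with a nondegenerate normal error, and the odd and even parts of $g$ are both strictly increasing on $[0,\infty)$.*

Case 1 covers the first two models and case 2 the last two. The shift in the fourth model is essential, because $(2z)^3$ is invisible. By Theorem 3, each of the last two links also agrees near the origin with a smooth increasing invisible link.

## Appendix

Below, $C$ denotes a positive constant whose value may change from line to line.

*Proof of Theorem 1* Define a finite signed measure on $[0,\infty)$ by $\nu(B)=E[Z\,1\{|Y-\widetilde Y|\in B\}]$. Its cosine transform is

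$$|E\exp(ite)|^2\,\mathrm{Re}\{\psi_1(t)\overline{\psi_0(t)}\}.$$

By Condition 2 and continuity, (b) is equivalent to $\nu=0$. The same argument with $e=0$ shows that (b) is equivalent to (c). Clearly $\nu=0$ implies (a).

Assume (a). By Condition 1, $K(u)=\kappa([u,\infty))$ for $u\ge0$, where $\kappa$ is a nonzero finite measure on $(0,1]$. Hence

$$0=hc(h)=(\nu\otimes\kappa)\{(u,v):u/v\le h\}\qquad\text{for all }h>0.$$

Letting $h\to0$ gives $\nu(\{0\})=0$. Moreover, the image of $\nu\otimes\kappa$ under $(u,v)\mapsto u/v$ is zero, so

$$\int u^{it}\,\nu(du)\int v^{-it}\,\kappa(dv)=0\qquad\text{for all real }t.$$

The function $s\mapsto\int v^s\kappa(dv)$ is analytic for $\mathrm{Re}\,s>0$, continuous up to the boundary and not identically zero. By the reflection principle it cannot vanish on an interval of the imaginary axis. Thus the first factor vanishes on a dense set, and hence everywhere. Uniqueness of Fourier transforms, applied in the variable $\log u$, gives $\nu=0$. □

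*Proof of Theorem 2* Suppose that the conclusion fails. Replacing $g(z)$ by $g(-z)$ if necessary, we have $|g(z)|\ge|g(-z)|+\tau$ for all $z>R$, with some $\tau>0$ and $R\ge1$. Put $G=g(Z)$ and

$$a_k=E(ZG^k),\qquad b_k=E[(1+|Z|)|G|^k],\qquad u_k=\frac{b_k}{k!},\qquad S_N=\sum_{j=2}^{N-1}u_ju_{N+1-j}.$$

We first find a sequence of odd integers $N$ along which

$$u_N\to\infty,\qquad S_N=o(u_N). \tag{4}$$

This is a subsequence form of the principle, used by Bender (1975), that the end terms dominate a convolution of rapidly growing sequences.

Fix an odd $L\ge3$ with $(L-1)\alpha\ge1$. For odd $k>L$ let $\rho_k=u_k^{1/(k-L)}$. Since $u_k^{1/k}\ge\|G\|_k/k$ and the norms increase with $k$, the sequence $\rho_k/k^\alpha$ is unbounded. Let $N$ run through its record indices, and write $\rho=\rho_N$. Then $\rho/N^\alpha\to\infty$, $u_N=\rho^{N-L}$, and $u_k\le\rho^{k-L}$ for odd $k\in(L,N]$. The Cauchy–Schwarz inequality gives $u_k^2\le2u_{k-1}u_{k+1}$. Therefore

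$$u_k\le C\rho^{\max(k-L,0)}\qquad\text{for all }k\le N.$$

For $N>2L$, the terms of $S_N$ with an index at most $L$ number at most $2L$, and each is at most $Cu_N/\rho$. Every other term is at most $Cu_N\rho^{1-L}$. Since $N\rho^{1-L}\to0$, (4) follows.

By Theorem 1(c), $E[Z(G-\widetilde G)^{N+1}]=0$. Expanding the power and using $E(Z)=E(G)=0$, we obtain

$$\frac{|a_{N+1}|}{(N+1)!}\le|a_1|\frac{E|G|^N}{N!}+S_N.$$

For every $t>0$ we have $E|G|^N\le\sup_{|z|\le t}|g(z)|^N+b_N/t$. As $b_N^{1/N}\to\infty$, this gives $E|G|^N=o(b_N)$. Consequently,

$$a_{N+1}/(N+1)!=o(u_N). \tag{5}$$

On the other hand, symmetry of $Z$ gives

$$a_{N+1}=E\big[Z\{|g(Z)|^{N+1}-|g(-Z)|^{N+1}\}1\{Z>0\}\big],$$

and $b_N\le C^N+4E[Z|G|^N1\{Z>R\}]$. For $x\ge\tau$, Taylor's formula yields

$$x^{N+1}-(x-\tau)^{N+1}\ge(N+1)\tau x^N-\tfrac12(N+1)N\tau^2x^{N-1}.$$

Apply this with $x=|G|$ on $\{Z>R\}$. The set $\{0<Z\le R\}$ contributes $O(C^N)$, so

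$$\frac{a_{N+1}}{(N+1)!}\ge\frac\tau4u_N-\frac{\tau^2}2u_{N-1}-o(1).$$

Since $u_{N-1}\le S_N/u_2=o(u_N)$ and $u_N\to\infty$, this contradicts (5). □

*Proof of Corollary 1* Sufficiency was noted in Sect. 2. Let $g$ be invisible, and subtract a constant so that $E[g(Z)]=0$. If $g(z)=a(z^2-1)+bz$, then Theorem 1(c) gives

$$0=E[Z\{g(Z)-g(\widetilde Z)\}^2]=4ab,$$

and $g$ is symmetric.

In all other cases $|g(z)|\ge|z|^3/C$ on a half-line. Then $\|g(Z)\|_k\ge k^{3/2}/C$, and Theorem 2 applies. A nonzero real exponential polynomial has constant sign near $+\infty$ and near $-\infty$. Hence, for all large $z$, the difference $|g(z)|-|g(-z)|$ equals one fixed function $D(z)=\pm\{g(z)\pm g(-z)\}$.

The exponential polynomial $D$ is even or odd. If it is nonzero, its set of exponents is symmetric about zero, so its largest exponent is nonnegative. Then $D(z)$ has a nonzero or infinite limit as $z\to\infty$, contrary to Theorem 2. Thus $D\equiv0$ and $g$ is symmetric. □

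For Theorem 3 we need two lemmas. Put

$$\langle y\rangle=(1+y^2)^{1/2},\qquad \ell(y)=\{\log(3+|y|)\}^{1/2},\qquad m(y)=\langle y\rangle^{-4}/\ell(y).$$

Note that $\ell\geq1$ and $w(y)=\langle y\rangle^{-3}$.

**Lemma 1** *For each $A>0$ there are $M,y_0\ge1$ with the following property. For every probability density $q\le Am$, the function $W=w*q$ is $C^\infty$ and satisfies*

$$\begin{gathered}M^{-1}\langle y\rangle^{-3}\le W(y)\le M\langle y\rangle^{-3},\qquad|W'(y)|\le M\langle y\rangle^{-4},\qquad|W''(y)|\le Mm(y),\\ -\mathrm{sgn}(y)W'(y)\ge\langle y\rangle^{-4}\quad\text{for }|y|\ge y_0.\end{gathered} \tag{6}$$

*Proof* Split the integral $W^{(k)}(y)=\int w^{(k)}(y-x)q(x)\,dx$ at $|x|=|y|/2$. The inner part is $O(\langle y\rangle^{-3-k})$. The outer part is $O(m(y))$, since $q(x)\le Cm(y)$ there and $w^{(k)}$ is integrable. This proves the upper bounds. The densities under consideration form a tight family, which gives the lower bound on $W$.

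Finally, $-\mathrm{sgn}(y)\langle y\rangle^4w'(y-x)$ is bounded for $|x|\le|y|/2$. It tends to $3$ as $|y|\to\infty$, uniformly for $x$ in compact sets. By tightness, and because $\langle y\rangle^4m(y)\to0$, we get $-\mathrm{sgn}(y)\langle y\rangle^4W'(y)\to3$ uniformly in $q$. □

**Lemma 2** *There is an absolute constant $A$ with the following property. Let $M,y_0\ge1$, and let $F_0$ be $C^\infty$ near $0$ with $F_0(0)=1/2$ and $F_0'(0)=\varphi(0)$. Then there are $\varepsilon,\delta>0$ such that, for every $C^\infty$ function $W$ satisfying (6), equation (3) has a solution $F=\mathcal F(W)$ on $\mathbb R$ which is a $C^\infty$ distribution function with*

$$0<F'\le Am,\qquad F=F_0\ \text{ on }[-\delta/2,\delta/2].$$

*The map $\mathcal F$ preserves pointwise convergence of sequences within this class of functions $W$.*

*Proof* We always take $\varepsilon M\le1$ and $\delta\le1/4$. All choices below are uniform in $W$. Write $y^+=y+2\delta$ and $\Lambda_\pm(u)=u\pm\delta I(u)$. Equation (3) reads

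$$\Lambda_-(F(y^+))=\Lambda_+(F(y))-2\delta\varepsilon W(y+\delta). \tag{7}$$

We have $\Lambda_-'>0$ on $(1/4,1)$ and $\Lambda_+'>0$ on $(0,3/4)$. Inverses refer to these intervals.

*Step 1. The initial segment.* For small $\delta$ and $|y|\le3\delta$, define

$$F_1(y)=\Lambda_-^{-1}\{\Lambda_+(F_0(y-2\delta))-2\delta\varepsilon W(y-\delta)\}.$$

Since $I(1/2)=F_0'(0)$, Taylor expansion gives $F_1-F_0=O(\delta^2+\delta\varepsilon M)$ and $F_1'=\varphi(0)+O(\delta)$. Fix a smooth function $\chi$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[3/2,\infty)$. On $[-\delta/2,5\delta/2]$ put

$$F(y)=F_0(y)+\chi(y/\delta)\{F_1(y)-F_0(y)\}.$$

Then (7) holds for $|y|\le\delta/2$. Solving (7) for $F(y)$ therefore extends $F$ smoothly to $[-5\delta/2,5\delta/2]$, where $F'=\varphi(0)+O(\delta+\varepsilon M)$. For all sufficiently small $\varepsilon$ and $\delta$,

$$F(0)=1/2,\qquad 1/4\le F'\le1/2\quad\text{on }[-5\delta/2,5\delta/2]. \tag{8}$$

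We continue $F$ in both directions by (7). Successive definitions agree on overlapping intervals, so the continuation is smooth. The substitution of $1-F(-y)$ for $F(y)$ and $W(-y)$ for $W(y)$ preserves (3), (6) and (8). It is thus enough to treat $y\ge0$.

Let $[0,T)$ be the maximal interval on which the continuation exists with $F<1$ and $q=F'>0$. On this interval put

$$z=\Phi^{-1}(F),\qquad v=(1+\delta z)q,\qquad r=\frac{1-\delta z}{1+\delta z},\qquad b(y)=-\varepsilon W'(y+\delta).$$

The function $z$ is nonnegative and increasing. Also $1/4\le v\le1$ on $[0,2\delta]$, and $|b(y)|\le\varepsilon M\langle y\rangle^{-4}$. Differentiating (7) gives

$$v(y^+)=r(y)v(y)+2\delta b(y). \tag{9}$$

If $T$ is finite, then $F(T-)=1$ or $v(T-)=0$, since otherwise (7) would continue the solution past $T$.

*Step 2. An absolute upper bound.* From (9) and $r\le1$ we get $v\le1+2\delta\sum_{j\ge0}\langle2j\delta\rangle^{-4}\le3$ on $[0,T)$. For $1\le y<T$, sum (3) over the complete steps of length $2\delta$ from $0$ up to $y$. Since $I(F)=\varphi(z)$ is decreasing,

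$$1/2\ge(y-1/2)\varphi(z(y))-3/2.$$

Hence $\varphi(z(y))\le4/y$. There is therefore an absolute constant $y_1$ such that $z(y)\ge\ell(y)$ for $y_1\le y<T$. Enlarge $y_1$ so that, for $y\ge y_1$,

$$|m'(y)|\le\langle y\rangle^{-4}/8,\qquad\langle y+1\rangle^{-4}\ge\langle y\rangle^{-4}/2.$$

Set $A=\max\{8,3/m(y_1+1)\}$ and

$$V(y)=Am(y)\{1+\delta\ell(y)\}=Am(y)+A\delta\langle y\rangle^{-4}.$$

For $y\le y_1+1$ in $[0,T)$ we have $q\le v\le Am\le V$. Suppose that $y\ge y_1$, $y^+<T$ and $v(y)\le V(y)$. Since $r(y)\le1/\{1+\delta\ell(y)\}$, (9) gives

$$v(y^+)\le Am(y)+2\delta\langle y\rangle^{-4}\le Am(y^+)+(A/4+2)\delta\langle y\rangle^{-4}\le V(y^+).$$

By induction $v\le V$ on $[0,T)$. Using $z\ge\ell$ beyond $y_1$, we conclude that

$$q\le Am,\qquad v(y)\le2A\langle y\rangle^{-4}\qquad\text{on }[0,T). \tag{10}$$

*Step 3. A bounded interval.* Put $y_2=y_0+2$ and take $2\delta(y_2+1)\le1/2$. Since $\Phi'=I(\Phi)$, the function $\Phi$ satisfies (7) up to an error $O(\delta^3+\delta\varepsilon M)$. Also $\Lambda_-'\ge1$ on $[1/2,1)$ and $|\Lambda_+'|\le1$ on $[1/2,\Phi(y_2+1)]$. As long as $y\le y_2$, $y^+<T$ and $z(y)\le y_2+1$, it follows that

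$$|F-\Phi|(y^+)\le|F-\Phi|(y)+C\delta(\delta^2+\varepsilon M).$$

For small $\varepsilon$ and $\delta$, induction from (8) gives $|F-\Phi|\le C(\delta+\varepsilon M)$ and $z\le y_2+1$ on $[0,y_2]\cap[0,T)$. On this set (9) then yields

$$v\ge\tfrac14\{1-2\delta(y_2+1)\}^{y_2/(2\delta)}-\varepsilon My_2.$$

The right side is positive for all sufficiently small $\varepsilon$ and $\delta$. Hence $T>y_2$. We now fix $\varepsilon$. From here on, $C$ may depend on $M$, $y_0$ and $\varepsilon$, but not on $\delta$ or $W$.

*Step 4. The solution stays below one.* Let $y\ge0$ and $y^+<T$. The left side of (3) is positive and $I(F)$ is decreasing. Thus

$$\varphi(z(y))\ge\varepsilon W(y+\delta)\ge\langle y\rangle^{-3}/C,$$

and so $z(y)\le C\ell(y)$. The Mills ratio bound $1-\Phi(z)\ge\varphi(z)/(1+z)$ now gives $1-F(y)\ge m(y)/C$. By (10), $F(y^+)-F(y)\le2\delta Am(y)$. For small $\delta$ we therefore have $1-F(y^+)\ge\{1-F(y)\}/2$.

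Since $I$ is concave and $I(1)=0$, this implies $I(F(y^+))\ge I(F(y))/2$. Together with (8) and (10), we obtain on all of $[0,T)$

$$\varphi(z(y))\ge\langle y\rangle^{-3}/C,\qquad z\le C\ell,\qquad z'=q/\varphi(z)\le C. \tag{11}$$

In particular, $F(T-)<1$ if $T$ is finite.

*Step 5. The density stays positive.* Suppose that $T$ is finite, so that $v(T-)=0$. Put $s=T-2\delta$ and $s^-=T-4\delta$. Both exceed $y_0$, and (6) gives $b(s)\ge\langle s\rangle^{-4}/C$. Equation (9) therefore forces $r(s)<0$. Applying (9) twice, we find

$$2\delta\{b(s)-|r(s)|b(s^-)\}=|r(s)|\,r(s^-)\,v(s^-). \tag{12}$$

The bound on $W''$ gives $b(s^-)\le b(s)\{1+C\delta/\ell(s)\}$. By (11), for small $\delta$,

$$1-|r(s)|=\frac2{1+\delta z(s)}\ge\frac1{\ell(s)}.$$

For small $\delta$, the left side of (12) is thus at least $\delta b(s)\{1-|r(s)|\}$, which is positive. Hence $r(s^-)>0>r(s)$. Both $r(s^-)$ and $|r(s)|$ are then at most

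$$r(s^-)-r(s)\le2\delta\{z(s)-z(s^-)\}\le C\delta^2.$$

It follows that the left side of (12) is at least $\delta\langle s\rangle^{-4}/C$. By (10), the right side is at most $C\delta^4\langle s\rangle^{-4}$. This is impossible for small $\delta$.

Therefore $T=\infty$, and Step 2 shows that $F(y)\to1$. Finally, each value $F(y)$ is obtained from finitely many values of $W$ by continuous operations. This proves the last assertion. □

*Proof of Theorem 3* By affine invariance we may assume that $g_0(0)=0$ and $g_0'(0)=1$. Put $F_0=\Phi\circ g_0^{-1}$ near $0$. Take $A$ from Lemma 2, then $M,y_0$ from Lemma 1, and then $\varepsilon,\delta$ from Lemma 2.

Let $\mathcal C$ be the set of distribution functions with a density bounded by $Am$. It is convex, and it is nonempty because $Am\ge3$ on $[0,1]$. It is closed, equicontinuous and tight, and hence compact in the uniform norm. By the two lemmas, $F\mapsto\mathcal F(w*F')$ maps $\mathcal C$ into itself.

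This map is continuous. Indeed, convergence in $\mathcal C$ implies pointwise convergence of $w*F'$, and pointwise convergence within $\mathcal C$ is uniform. Schauder's theorem now provides a fixed point $F$.

Let $g=F^{-1}\circ\Phi$. This link is smooth, has positive derivative and equals $g_0$ near $0$. The density of $g(Z)$ is $q=F'\le Am$, so $E[g(Z)^2]<\infty$. With $z=\Phi^{-1}(F)$, the derivative of (3) can be written as

$$q(y+\delta)-q(y-\delta)=-\delta\{(zq)(y+\delta)+(zq)(y-\delta)\}-2\delta\varepsilon(w'*q)(y).$$

All terms are integrable. The Fourier transforms of $q$ and $zq$ are $\psi_0$ and $\psi_1$. The Fourier transform $\omega$ of $w$ is real, because $w$ is even. We obtain

$$\delta\cos(\delta t)\,\psi_1(t)=i\{\sin(\delta t)+\delta\varepsilon t\,\omega(t)\}\,\psi_0(t).$$

Thus $\mathrm{Re}\{\psi_1(t)\overline{\psi_0(t)}\}=0$ whenever $\cos(\delta t)\ne0$, and by continuity for all $t$. Theorem 1 shows that $g$ is invisible. □

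*Proof of Theorem 4* Let $\theta\in\mathbb R^d$ collect the coefficients of $z,\ldots,z^d$; the constant term is irrelevant. Let $f_0$ be the $N(0,2\sigma^2)$ density. Then

$$c(h;\theta)=E[Z\,k_h\{g_\theta(Z)-g_\theta(\widetilde Z)\}],\qquad k_h(u)=\int K(v)f_0(u-hv)\,dv. \tag{13}$$

All derivatives of $f_0$ are bounded, so $c$ is $C^\infty$ in $(h,\theta)$. It is entire in $h$, because $f_0$ is entire and bounded on horizontal strips.

For part 1 we use a dimension count of the type in Sontag (2002). If $g_\theta\in\mathcal P_d$, then $c(\cdot\,;\theta)\not\equiv0$ by Corollary 1. Each of its zeros has a finite order $j\geq1$, and so belongs to

$$\{(h,\theta):\partial_h^{j-1}c=0,\ \partial_h^jc\ne0\}.$$

By the implicit function theorem, these sets are covered by countably many graphs $h=H_i(\theta)$ of smooth functions on open subsets of $\mathbb R^d$. A vector of $d+1$ bandwidths that misses some link in $\mathcal P_d$ lies in the range of one of the countably many maps $(H_{i_1},\ldots,H_{i_{d+1}})$. Each range is a null set in $\mathbb R^{d+1}$. Since $c$ is also smooth in $\sigma>0$, treating $\sigma$ as a further parameter proves the second assertion.

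For part 2 we use the following theorem of Hopf (1941). If a continuous map $S^{a-1}\times S^{b-1}\to\mathbb R^k\setminus\{0\}$ is odd in each variable, then $\binom kj$ is even whenever $k-b<j<a$. Wang and Xu (2019) use its bilinear form to count measurements in phase retrieval.

It suffices to take $d=2^r+1$ and $k=2^r-1$ bandwidths. The odd polynomials $g_o$ of degree at most $d$ form a space of dimension $a=2^{r-1}+1$. The even ones $g_e$ without constant term form a space of dimension $b=2^{r-1}$. On the product of the two unit spheres, consider the vector $(c(h_1),\ldots,c(h_k))$ associated with $g_o+g_e\in\mathcal P_d$.

Replacing $g(z)$ by $g(-z)$ changes the sign of this vector, while replacing $g$ by $-g$ leaves it unchanged. It is therefore odd in each of $g_o$ and $g_e$. For $j=2^{r-1}$ we have $k-b<j<a$, and $\binom{2^r-1}{j}$ is odd. By Hopf's theorem the vector vanishes somewhere. □

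*Proof of Theorem 5* Write $\widehat\beta_0(h)=\widehat\Sigma^{-1}\widehat s$, where $\widehat\Sigma$ is the sample covariance matrix with divisor $n$. Centring cancels the diagonal terms, so

$$\widehat s=n^{-2}\sum_{i\ne j}(x_i-\bar x)K_h(y_i-y_j).$$

Consider the U-statistics with kernels $x_iK_h(y_i-y_j)$ and $K_h(y_i-y_j)$. The conditional density of $Y$ given $X$ is bounded. Hence the conditional means of these kernels given either observation are bounded in $L^2$, uniformly in $h$, and the second moments of the kernels are $O(1/h)$. Both variances are $O(n^{-1}+n^{-2}h^{-1})$. Whenever $nh$ is bounded away from zero, it follows that

$$\widehat s-\widehat\Sigma\beta_0(h)=O_p(n^{-1/2}),\qquad\widehat\beta_0(h)-\beta_0(h)=O_p(n^{-1/2}). \tag{14}$$

The rest is the adaptive lasso argument of Zou (2006). If $\beta_{0j}(h)=0$, then

$$\lambda_n\widehat w_j/\sqrt n=\lambda_nn^{(\gamma-1)/2}|\sqrt n\,\widehat\beta_{0j}(h)|^{-\gamma}\to\infty\quad\text{in probability}. \tag{15}$$

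For an invisible link, (14) and (15) give $2n|\widehat s_j|\le\lambda_n\widehat w_j$ for all $j$, with probability tending to one. These are the optimality conditions for $\widehat\beta_n=0$, which proves part 1.

In part 2, (14) gives $P\{c(\widehat h)\ne0\}\to1$. There are finitely many candidates, so we may fix $h$ with $c(h)\ne0$. Define $b$ by $b_{\mathcal A^c}=0$ and

$$b_{\mathcal A}=\widehat\Sigma_{\mathcal A\mathcal A}^{-1}\Big\{\widehat s_{\mathcal A}-\frac{\lambda_n}{2n}\big(\widehat w_j\,\mathrm{sgn}\,\beta_{0j}(h)\big)_{j\in\mathcal A}\Big\}.$$

This vector differs from the least squares fit on $\mathcal A$ by $o_p(n^{-1/2})$, and from $\beta_0(h)$ by $O_p(n^{-1/2})$. With probability tending to one it has the signs of $\beta_0(h)$ and, by (14) and (15), satisfies $2n|(\widehat s-\widehat\Sigma b)_j|\le\lambda_n\widehat w_j$ for $j\notin\mathcal A$. It is then the unique minimizer $\widehat\beta_n(h)$. □

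*Proof of Proposition 1* Put $S=(Z+\widetilde Z)/2$. By exchangeability, $c(h)=E[SK_h(Y-\widetilde Y)]$.

In case 1, $Y-\widetilde Y=\exp(aS)U$, where $U$ is a function of $(Z-\widetilde Z,\xi,\widetilde\xi)$. Thus $U$ is independent of $S$, and $U\ne0$ almost surely. For $u\ne0$ the function $s\mapsto K_h\{\exp(as)u\}$ is nonincreasing and not constant, so its value at $S$ has negative covariance with $S$. Hence $c(h)<0$.

In case 2, the function $k_h$ in (13) is even and strictly decreasing on $[0,\infty)$. Indeed, $K_h$ is a mixture of centred uniform densities, and $f_0(u+t)<f_0(u-t)$ for $u,t>0$. Let $\Delta_o$ and $\Delta_e$ be the differences between the values at $Z$ and $\widetilde Z$ of the odd and even parts of $g$. Changing the signs of $Z$ and $\widetilde Z$ gives

$$2c(h)=E[S\{k_h(\Delta_o+\Delta_e)-k_h(\Delta_o-\Delta_e)\}].$$

The product $\Delta_o\Delta_e$ has the sign of $(Z-\widetilde Z)(Z^2-\widetilde Z^2)$, which is almost surely the sign of $S$. The integrand is therefore negative almost surely. □
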